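# Error Bounds for the Markov Chain Approximation of a Free-Boundary Singular Control Problem: Exact Order One for Felicities of Cobb–Douglas Type

Claude

*Autonomous unpublished manuscript*

## Abstract

Hindy, Huang, and Zhu (1993) proposed a Markov chain scheme for a consumption and portfolio problem with durability and habit formation, and gave a convergence theorem without a rate. Bellman's equation for this problem has three state variables, diffusion in only one of them, and a gradient constraint. We estimate the error of their scheme. We assume a positive interest rate, a discount rate above Merton's threshold, and a jointly concave felicity function with scale-free bounds on its curvature. If the portfolio grid is sufficiently fine and wide and the computational box is sufficiently large, the error on compact sets of interior states is $O(h^{2/3})$, where $h$ is the mesh size. If both elasticities of the felicity function are also bounded away from zero, as in the Cobb–Douglas case, the error has exact order $h$. For small $h$, the computed value then lies below the true value by an amount between two positive multiples of $h$. No regularity of the free boundary is assumed.

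## 1 Introduction

We study the accuracy of the numerical scheme of Hindy, Huang, and Zhu (1993), henceforth HHZ. In their model an investor trades a stock and a bond and makes irreversible purchases of a durable good. Felicity depends on the stock of the good and on a standard of living. Cumulative purchases may jump or have singular paths, so Bellman's equation is a degenerate second order equation with a gradient constraint. The main result of HHZ, their theorem 4, asserts that the value $J^h$ of an approximating Markov decision problem converges locally uniformly to the value function $J$. It gives no estimate of the error.

The convergence theorems of Barles and Souganidis (1991), Kushner and Martins (1991), and Budhiraja and Ross (2007) are also qualitative. For degenerate Bellman equations with Lipschitz data and no gradient constraint, Krylov (2005) proved order $1/2$ in the space step, and Gyöngy and Šiška (2009) extended this to optimal stopping. Barles and Jakobsen (2007) treat general monotone schemes, and Picarelli and Reisinger (2020) treat portfolio problems without singular controls.

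Higher orders have required more structure. Krylov (2012) obtains order $2/3$ under uniform ellipticity. Dong and Krylov (2005) obtain order one for weakly nondegenerate equations with constant coefficients. Closest in spirit to our work, Tang (2026) derives order one from local bounds on second derivatives, for a first order system in one continuous state variable. None of these estimates applies to the HHZ equation, and we know of no published rate for the HHZ scheme.

Let $\Delta$ be the step of the portfolio grid and $M$ the side of the computational box. We require that the interest rate be positive and that the portfolio grid reach a fixed level $A_0$. Under the curvature and discounting conditions of assumption 1 below, theorem 2 gives, on compact sets of interior states,

$$|J^h-J|\le K\,(h^{2/3}+\Delta^2+M^{p-q}),$$

where $p<q$ are the growth exponents in that assumption. Under assumption 2, which covers Cobb–Douglas felicities and their sums, $h^{2/3}$ improves to $h$. In that case theorem 3 shows that, if $\Delta^2=O(h)$ and $M^{p-q}=o(h)$, then for small $h$

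$$c\,h\le J-J^h\le K\,h$$

at every node of the compact set. Thus order one is exact, and the sign of the error is determined.

Our conditions on curvature are more restrictive than those of HHZ, who ask for monotonicity, differentiability, concavity in each variable, and linear growth. Some change in their hypotheses is unavoidable, since $u=y+z$ satisfies them and unlimited leverage then makes $J$ infinite.

In section 2 we state the problem. In section 3 we show that $J$ has locally Lipschitz first derivatives. We then use Bellman's equation to bound $J_{WW}$ by a Lipschitz function, with equality in the region of abstinence. In section 4 we recall the scheme.

In section 5 we compare $J^h$ with $J$ evaluated at a slightly different wealth. The interest on the difference pays for the consistency errors. A stencil that meets the consumption region is handled by a consumption step, which is why the shape of the free boundary plays no role.

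Three tools are borrowed. Obtaining $C^{1,1}$ bounds from concavity and a perturbation of a fixed control is classical; see Krylov (1980) and, for singular control, Federico, Ferrari, Riedel, and Röckner (2024). Chen and Qian (2026) also study the regularity of concave singular control problems. The linearization of Bellman's equation in the marginal value of wealth goes back to Karatzas, Lehoczky, Sethi, and Shreve (1986) and Cox and Huang (1989). The mollification of supersolutions, used in theorem 3, comes from Krylov (1997).

## 2 Statement of the Control Problem

### 2.1 Market and Admissible Policies

Fix $\mu>r>0$, $\sigma>0$, $\delta>0$ and, as in HHZ (§4.2), $0<\lambda<1<\beta$. The state $x=(W,y,z)$ consists of wealth, the standard of living, and the stock of the durable. Write

$$Q=(0,\infty)^3,\quad m=\min(y,z),\quad \gamma=(-1,\lambda,\beta),\quad \theta=\frac{\mu-r}{\sigma},\quad \mathcal D=\lambda y\,\partial_y+\beta z\,\partial_z .$$

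Let $B$ be a Brownian motion with its augmented filtration. A policy consists of the amount $\pi$ held in the stock and cumulative consumption $C$. The process $\pi$ is progressively measurable and pathwise locally square integrable. The process $C$ is adapted, nondecreasing, and right-continuous, with $C_{0-}=0$. The state follows

$$dX_t=\big(rW_t+(\mu-r)\pi_t,\,-\lambda y_t,\,-\beta z_t\big)\,dt+(\sigma\pi_t,0,0)\,dB_t+\gamma\,dC_t,\qquad X_{0-}=x\in\bar Q .$$

A policy is admissible if $W_t\ge0$ for all $t$. The value function is

$$J(x)=\sup_{\pi,C}E\int_0^\infty e^{-\delta t}u(y_t,z_t)\,dt. \tag{1}$$

HHZ use the proportion $A=\pi/W$ and require $E[C_t]$ to grow at most polynomially. This gives the same supremum, by monotone convergence along $\min(C,n)$.

### 2.2 The Felicity Function

**Assumption 1** *The function $u$ is continuous and concave on $[0,\infty)^2$, with $u(0,0)=0$. On $(0,\infty)^2$ it is $C^2$ and $u_y,u_z>0$. There are $R\ge1$ and $0<p<q<1$ such that, for $v=(y,z)\in(0,\infty)^2$,*

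$$y|u_{yy}|+z|u_{yz}|\le Ru_y,\qquad y|u_{yz}|+z|u_{zz}|\le Ru_z, \tag{2}$$

$$u(v)-u(v')\le R\,\nabla u(v)\cdot(v-v')\quad\text{whenever } 0\le v'\le v, \tag{3}$$

$$u(v)\le R(1+y+z)^p,\qquad \delta>\rho(q)\equiv qr+\frac{q\theta^2}{2(1-q)}. \tag{4}$$

**Assumption 2** *In addition, $u\le R\min(yu_y,zu_z)$ on $(0,\infty)^2$.*

Assumption 1 is in force throughout. Assumption 2 is used only where stated.

A suitable $q$ exists whenever $\delta>\rho(p)$, the condition of Merton (1969). Subject to this condition, both assumptions hold for $y^az^b$ with $a,b>0$ and $a+b<1$, for finite sums of such functions, and for $(1+\sqrt{yz})^p-1$. Assumption 1 also holds for $y^a+z^b$ with $0<a,b<1$, and for $(y^a+z^a)^{p/a}$ with $0<a\le1$.

The letters $K$ and $c$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the parameters above and on the constant $\Lambda$ of section 4.2. We write $f\asymp g$ if $cg\le f\le Kg$.

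**Lemma 1** *If $v=(y,z)\in(0,\infty)^2$ and $v+\zeta\in[0,\infty)^2$, then*

$$u(v+\zeta)\ge u(v)+\nabla u(v)\cdot\zeta-K\big(u_y(v)\zeta_y^2/y+u_z(v)\zeta_z^2/z\big). \tag{5}$$

**Proof.** Write $\zeta=(ay,bz)$. By (2), $u_y$ and $u_z$ change by bounded factors when $y$ and $z$ do. Concavity gives $-\nabla^2u[\zeta,\zeta]\le2|u_{yy}|\zeta_y^2+2|u_{zz}|\zeta_z^2$. Taylor's formula therefore proves (5) for $|a|,|b|\le\frac12$.

If $a>\frac12$, replace $a$ by zero. This lowers the left side and, for $K\ge2$, does not lower the right side. Treat $b$ in the same way. Finally, raise to $-\frac12$ whichever of $a,b$ lies below $-\frac12$. By (3), the left side increases by at most $K(a^2yu_y+b^2zu_z)$. The general case thus follows from the first. ∎

The value of never consuming is $\Psi(y,z)=\int_0^\infty e^{-\delta t}u(ye^{-\lambda t},ze^{-\beta t})\,dt$. Conditions (2), (3), (5), and assumption 2 are invariant under rescaling of $y$ and $z$, so $\Psi$ inherits each of them from $u$. Moreover,

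$$\delta\Psi+\mathcal D\Psi=u,\qquad u\le(\delta+\beta)\Psi, \tag{6}$$

where the inequality uses $u(sv)\ge su(v)$ for $0\le s\le1$.

## 3 Analysis of the Value Function

### 3.1 First Estimates

The dynamics are linear, so $J$ is concave and nondecreasing on $\bar Q$. An initial purchase gives $J(x)\ge J(x+s\gamma)$ for $0\le s\le W$. Zero wealth finances no consumption, so $J(0,y,z)=\Psi(y,z)$. Put

$$F=J-\Psi\ge0,\qquad \ell=1+W+\frac y{4\lambda}+\frac z{4\beta},\qquad \Phi=\ell^q .$$

We have $\gamma\cdot\nabla\ell=-\frac12$, and the drift of $\ell^p(X_t)$ is at most $\rho(p)\ell^p$ for every $\pi$. Itô's formula, Fatou's lemma, and (4) give $J\le K\ell^p\le K\Phi$.

We use the standard principle of dynamic programming; see HHZ (proposition 1) and Fleming and Soner (1993).

**Proposition 1 (Optimality Principle)** *Let $x\in Q$, and let a stopping time $T$ be assigned to each admissible policy. Then*

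$$J(x)=\sup_{\pi,C}E\Big[\int_0^Te^{-\delta t}u(y_t,z_t)\,dt+1_{\{T<\infty\}}e^{-\delta T}J(X_T)\Big].$$

**Proposition 2** *(i) $J\in C^{1,1}_{\rm loc}(Q)$ and $\gamma\cdot\nabla J\le0$. In particular, $0\le J_y,J_z\le KJ_W$. For $x\in Q$ and $x+\zeta\in\bar Q$,*

$$0\ge J(x+\zeta)-J(x)-\nabla J(x)\cdot\zeta\ge-K\sum_iJ_i(x)\frac{\zeta_i^2}{x_i}. \tag{7}$$

*Almost everywhere in $Q$,*

$$|J_{ij}|\le K\big(J_iJ_j/(x_ix_j)\big)^{1/2}. \tag{8}$$

*(ii) There is $\nu\in(0,1)$ such that, on $Q$,*

$$\nu F\le WJ_W\le F,\qquad |yF_y|,\ |zF_z|\le RF,\qquad J\le K|x|J_W, \tag{9}$$

$$F\ge cW(\Psi_y+\Psi_z)\quad\text{if }W\le m. \tag{10}$$

*In particular, $J_W>0$.*

**Proof.** (i) Fix a policy admissible at $x\in Q$. Write $y_t=y^0_t+Y_t$ and $z_t=z^0_t+Z_t$, where $y_t^0=ye^{-\lambda t}$ and $z_t^0=ze^{-\beta t}$. Let $I,I_1,I_2,I_3$ be the expected discounted integrals of

$$u,\qquad u_yY+u_zZ,\qquad u_yy^0,\qquad u_zz^0$$

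along the controlled path. They lie in $[0,J(x)]$, because $yu_y+zu_z\le u$.

Let $\zeta_i=a_ix_i$ with $a_i\ge-1$. The policy $(1+a_1)(\pi,C)$ is admissible at $x+\zeta$. It changes $y_t$ by $a_2y^0_t+a_1Y_t$, and

$$(a_2y_t^0+a_1Y_t)^2/y_t\le a_2^2y_t^0+a_1^2Y_t .$$

The same holds for $z_t$. Lemma 1 gives

$$J(x+\zeta)\ge I+\sum_i(a_i-Ka_i^2)I_i .$$

Take a maximizing sequence of policies along which the $I_i$ converge. In the limit, a paraboloid touches the concave function $J$ from below at $x$. Hence $J$ is differentiable at $x$, with $x_iJ_i=\lim I_i$, and (7) holds.

This two-sided quadratic bound gives $J\in C^{1,1}_{\rm loc}$ and $0\le-\nabla^2J\le K\operatorname{diag}(J_i/x_i)$ almost everywhere, which implies (8). The inequality $\gamma\cdot\nabla J\le0$ follows from $J(x)\ge J(x+s\gamma)$.

(ii) Concavity gives $WJ_W\le F$. Taking $\zeta=(-W,0,0)$ in (7) gives $F\le KWJ_W$. Taking $\zeta=-x$ gives $J\le Kx\cdot\nabla J\le K|x|J_W$.

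Next, $F$ is the supremum of the expected discounted integrals of

$$\int_0^1\nabla u(y_t^0+sY_t,\,z_t^0+sZ_t)\cdot(Y_t,Z_t)\,ds .$$

By (2), multiplying $y$ or $z$ by $e^a$ changes this expression by a factor between $e^{-R|a|}$ and $e^{R|a|}$. The admissible set does not change. This proves the middle bounds in (9).

Finally, $F\ge\Psi(y+\lambda W,z+\beta W)-\Psi(y,z)$, so (10) follows from (2) for $\Psi$. ∎

By concavity and (9), each of $J$, $F$, and $J_W$ changes by a bounded factor when $W$ does. Also, $W^{-\nu}F$ is nondecreasing in $W$. This last property extends to $yz=0$ by letting $s\downarrow0$ in

$$J(W,y,z)\le J(W,y+\lambda s,z+\beta s)\le J(W+s,y,z).$$

Thus, for all $y,z\ge0$ and $W>0$,

$$\text{the one-sided slopes of }F(\cdot,y,z)\text{ at }W\text{ lie in }[\nu F/W,\ F/W]. \tag{11}$$

### 3.2 Bellman's Equation

Define the region of abstinence $N$, which is open, and the locally Lipschitz function $G$ by

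$$N=\{x\in Q:\gamma\cdot\nabla J<0\},\qquad G=\delta J-u-rWJ_W+\mathcal DJ=\delta F-rWF_W+\mathcal DF .$$

We use the following consequence of Fubini's theorem without further comment. If a partial derivative of a locally Lipschitz function is bounded almost everywhere by a continuous function, then the integrated bound holds on every segment in that direction.

**Theorem 1** *Under assumption 1 the following statements hold.*

*(i) $G\asymp WJ_W$. Hence $\Gamma\equiv\theta^2J_W^2/(2G)$ satisfies $c_0J_W\le W\Gamma\le KJ_W$ for some $c_0>0$. We have $J_{WW}\le-\Gamma$ almost everywhere in $Q$, and $J_{WW}=-\Gamma$ at every point of $N$.*

*(ii) There is $c_1>0$ such that $\gamma\cdot\nabla J\le-\frac12J_W$ whenever $W\le c_1m$.*

*(iii) Almost everywhere, $W^2|\Gamma_W|\le K(JJ_W/W)^{1/2}$. Under assumption 2, $W^2|\Gamma_W|\le KJ_W$.*

**Proof.** (i) Let $x_0$ be a point at which $J$ is twice differentiable. Apply proposition 1 with constant $\pi$ and no consumption, stopped after a short time or on leaving a small ball. Apply Itô's formula to the second order Taylor polynomial of $J$ minus $\alpha|x-x_0|^2$. Letting the time and then $\alpha$ tend to zero gives

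$$\tfrac12\sigma^2\pi^2J_{WW}+(\mu-r)\pi J_W\le G\quad\text{at }x_0,\text{ for all }\pi .$$

Since $J_W>0$, this forces $G>0$ and $J_{WW}\le-\Gamma$. By (8), $G\ge cWJ_W$ almost everywhere, and hence everywhere. The bound $G\le KWJ_W$ follows from (9).

Suppose now that $x_0\in N$ and $J_{WW}<-\Gamma$ at $x_0$. Let $\phi$ be the Taylor polynomial plus $2\alpha|x-x_0|^2$. For small $\alpha>0$ there are $\alpha'>0$ and a closed ball of radius $d$ about $x_0$ on which $\phi\ge J+\alpha|x-x_0|^2$, $\gamma\cdot\nabla\phi\le0$, and

$$\sup_\pi\big\{\tfrac12\sigma^2\pi^2\phi_{WW}+(rW+(\mu-r)\pi)\phi_W\big\}-\mathcal D\phi-\delta\phi+u\le-\alpha' .$$

For any policy, let $T$ be the exit time from the open ball. Let $X'$ be the point where the path meets the sphere, a final jump being cut short there. Then $J(X_T)\le J(X')\le\phi(X')-\alpha d^2$. By Itô's formula and localization, the expectation in proposition 1 is at most

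$$J(x_0)-E\Big[\alpha'\!\int_0^Te^{-\delta t}dt+\alpha d^2e^{-\delta T}\Big]\le J(x_0)-\min(\alpha'/\delta,\ \alpha d^2).$$

This contradicts proposition 1. Thus $J_{WW}=-\Gamma$ almost everywhere in $N$. Since $\Gamma$ is continuous, the equality holds everywhere in $N$.

(ii) By (i), $W^{c_0}J_W$ is nonincreasing in $W$. For $W\le m$, (9) and (10) give

$$J_y+J_z\le\Psi_y+\Psi_z+\frac{2RF}{m}\le\frac{KF(m,y,z)}m\le KJ_W(m,y,z)\le K\Big(\frac Wm\Big)^{c_0}J_W(W,y,z).$$

The claim follows for small $c_1$.

(iii) We have $G_W=(\delta-r)J_W-rWJ_{WW}+\mathcal DJ_W$. By (i) and (8),

$$W^2|\Gamma_W|\le K(J_W+|\mathcal DJ_W|).$$

Concavity gives $x_iJ_i\le J$. Hence both $J_W$ and, by (8), $|\mathcal DJ_W|$ are at most $K(JJ_W/W)^{1/2}$. This proves the first assertion.

Now let assumption 2 hold. We must show that $|\mathcal DJ_W|\le KJ_W$. Let $c_2\in(0,1)$ be a small constant, chosen below. If $W\ge c_2m$, then (10) and the monotonicity of $F$ give $\Psi\le Rm(\Psi_y+\Psi_z)\le KF$. Hence $J\le KWJ_W$, and the preceding estimate suffices.

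It remains to consider $x_0=(W_0,y,z)$ with $W_0<c_2m$. For $|t|<1$ put

$$f(W,t)=F(W,ye^{-\lambda t},ze^{-\beta t}),\qquad k(s,t)=\max_{W>0}\,[f(W,t)-e^sW].$$

Since $W^{c_0}f_W$ is nonincreasing, $f_W(\cdot,t)$ is a decreasing bijection of $(0,\infty)$. The maximizer $w(s,t)$ is therefore unique and solves $f_W(w,t)=e^s$.

Let $s_0=\log J_W(x_0)$. By (9), $f(W,t)\asymp f(W,0)$ and $f_W(W,t)\asymp f_W(W,0)$. On the square $|s-s_0|<1$, $|t|<1$, it follows that

$$w\le KW_0,\qquad 0\le k\le KF(x_0),$$

with $K$ independent of $c_2$. Choose $c_2$ so small that, by (ii), all the points $(w,ye^{-\lambda t},ze^{-\beta t})$ lie in $N$. At these points (i) reads

$$f_t+rWf_W-\delta f-\frac{\theta^2f_W^2}{2f_{WW}}=0 .$$

We have $k_t=f_t$, $k_s=-e^sw$, and $k_{ss}-k_s=-f_W^2/f_{WW}$. Thus $k$ is a classical solution on the square of

$$k_t+\tfrac12\theta^2k_{ss}+(\delta-r-\tfrac12\theta^2)k_s-\delta k=0 .$$

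A solution of this constant coefficient heat equation is smooth, and its derivatives at the center of the square are bounded by constants times $\sup|k|$; see Friedman (1964). Hence $|k_{st}(s_0,0)|\le KF(x_0)\le KW_0e^{s_0}$, that is, $|w_t(s_0,0)|\le KW_0$.

The function $w$ is smooth and $w_s\ne0$, so $f_W$ is smooth near $(W_0,0)$. Differentiating $f_W(w,t)=e^s$ in $t$ gives

$$|\mathcal DJ_W(x_0)|=|f_{Wt}|=|f_{WW}w_t|\le KJ_W(x_0).\qquad∎$$

On $N$, the portfolio that attains the maximum in Bellman's equation is $\pi^*=2G/((\mu-r)J_W)$. We use this formula on all of $Q$. By theorem 1 there is a constant $A_0\ge1$ with $0<\pi^*\le A_0W$. For every $\pi$,

$$-\tfrac12\sigma^2\pi^2\Gamma+(\mu-r)\pi J_W=G-\tfrac12\sigma^2\Gamma(\pi-\pi^*)^2. \tag{12}$$

### 3.3 Second Differences

For $0<h\le1$ set

$$(\varepsilon,\varepsilon')=\begin{cases}(h,\ 0)&\text{if assumption 2 holds},\\ (h^{2/3},\ h^{2/3})&\text{otherwise}.\end{cases} \tag{13}$$

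**Corollary 1** *Let $x\in Q$, $W\ge2\varepsilon$, and $0<h'\le h$. Put $\bar\Gamma=\int_{-1}^1(1-|s|)\,\Gamma(W+sh',y,z)\,ds$. The central second difference quotient of $J$ in $W$ with step $h'$ is at most $-\bar\Gamma$. It equals $-\bar\Gamma$ if the segment joining $(W\pm h',y,z)$ lies in $N$. Moreover, at $x$,*

$$\bar\Gamma\asymp\Gamma,\qquad W^2|\bar\Gamma-\Gamma|\le K(\varepsilon J_W+\varepsilon'J).$$

**Proof.** The difference quotient is the same weighted average of $J_{WW}$. Apply parts (i) and (iii) of theorem 1. In the second case of (13), use $h(JJ_W/W)^{1/2}\le h^{2/3}(J_W+J)$. ∎

## 4 Numerical Approach

### 4.1 The Markov Chain Scheme

We recall the scheme of HHZ (§4). The nodes are the points of $(h\mathbb Z)^3\cap[0,M]^3$, where $M\ge1$ is a multiple of $h$. The portfolio proportion $A$ ranges over $\mathcal A=\{0,\Delta,2\Delta,\dots,\bar A\}$.

Let $D^+$, $D^-$, and $D^2$ be the forward, backward, and central second difference quotients in $W$. Let $D_y^-$ and $D_z^-$ be the backward quotients in $y$ and $z$. With $\pi=AW$, put

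$$L^A=\tfrac12\sigma^2\pi^2D^2+(rW+\mu\pi)D^+-r\pi D^--\lambda yD_y^--\beta zD_z^- .$$

The off-diagonal coefficients of $L^A$ are nonnegative. A step without consumption has transition operator $1+\tau L^A$ and duration

$$\tau=\frac{h^2}{\sigma^2\bar A^2W^2+h\,[\,W(r+\bar A(\mu+r))+\lambda y+\beta z\,]}.$$

A consumption step takes no time. It adds to the state a random vector $\zeta$ equal to

$$(0,0,h),\quad(-h,0,h),\quad(-h,h,h)\qquad\text{with probabilities}\qquad\frac{\beta-1}\beta,\quad\frac{1-\lambda}\beta,\quad\frac\lambda\beta .$$

Thus $E\zeta=h\gamma/\beta$. Write $SV(x)=EV(x+\zeta)$.

At the *interior nodes*, where $0<W,y,z<M$, equation (31) of HHZ is

$$J^h=\max\Big\{SJ^h,\ \max_{A\in\mathcal A}e^{-\delta\tau}(1+\tau L^A)J^h+\tau u\Big\}.$$

With $\delta_\tau=(e^{\delta\tau}-1)/\tau$, this is equivalent to

$$\max\Big\{SJ^h-J^h,\ \max_{A\in\mathcal A}\mathcal E^AJ^h\Big\}=0,\qquad \mathcal E^AV\equiv L^AV-\delta_\tau V+e^{\delta\tau}u. \tag{14}$$

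At interior nodes,

$$\tau\le Kh/|x|\le K,\qquad 0\le\delta_\tau-\delta\le K\tau,\qquad 0\le e^{\delta\tau}-1\le K\tau. \tag{15}$$

### 4.2 Boundary Specification

As in HHZ, $J^h=\Psi$ when $W=0$. Also as in HHZ, consumption is compulsory at the *face nodes*, where $W>0$, $m=0$, and all coordinates are below $M$. There $J^h=SJ^h$.

At the remaining nodes, called *artificial*, we assume only that

$$0\le J^h\le\Lambda M^p \tag{16}$$

for a fixed $\Lambda$. This covers the boundary values $0$ and $\Psi$. By (4) and (15), it also covers the value of any chain that is reflected or made to consume at the cutoff and receives no extra reward there. From now on, $J^h$ is any grid function that satisfies (14) and these boundary conditions.

## 5 Convergence Rate of the Numerical Scheme

We first record a discrete comparison principle. We then build a supersolution and a subsolution from $J$ to bound the error. A more precise supersolution gives the sign of the error under assumption 2.

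### 5.1 Properties of the Scheme

Consider an interior or face node. Call $V$ a *supersolution* there if $SV\le V$ and, when the node is interior, $\mathcal E^AV\le0$ for all $A\in\mathcal A$. Call $V$ a *subsolution* there if either $SV\ge V$, or the node is interior and $\mathcal E^AV\ge0$ for some $A\in\mathcal A$.

**Lemma 2 (Comparison)** *Let $\mathcal O$ be a set of interior and face nodes, and let $\partial\mathcal O$ consist of the other nodes reachable from it in one step. If $V$ is a supersolution on $\mathcal O$ and $J^h\le V$ on $\partial\mathcal O$, then $J^h\le V$ on $\mathcal O$. The same holds for subsolutions with the inequalities reversed.*

**Proof.** Let $e=J^h-V$ in the first case and $e=V-J^h$ in the second. Suppose that $e$ has a positive maximum on $\mathcal O$, and take a maximizer with the largest $z$. At that node, either $L^Ae\ge\delta_\tau e$ for some $A$, or $Se\ge e$. The first is impossible at a positive maximum. The second produces a maximizer with larger $z$. ∎

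**Lemma 3** *If $V$ is concave, then $SV(x)\le V(x+h\gamma/\beta)$. If $V$ is also differentiable at the interior node $x$, then $D^+V\le V_W$ and*

$$L^AV\le\tfrac12\sigma^2\pi^2D^2V+(\mu-r)\pi V_W+rWD^+V-\mathcal DV. \tag{17}$$

*Moreover, for every $A\ge0$,*

$$S\Phi\le\Phi,\qquad (L^A-\delta_\tau)\Phi\le-(\delta-\rho(q))\Phi. \tag{18}$$

**Proof.** The first claim is Jensen's inequality. For a concave function, forward quotients lie below the derivative and backward quotients lie above it. This gives (17). Since $\Phi_{WW}$ is concave in $W$, we have $D^2\Phi\le\Phi_{WW}$. Maximizing (17) over $\pi$ then gives $L^A\Phi\le\rho(q)\Phi$. Finally, $\Phi$ decreases along $\gamma$. ∎

### 5.2 Error Bounds for the Value Function

Put $\psi(s)=\log\big(1+1/(s+h)\big)$ for $s\ge0$, and recall (13).

**Theorem 2 (Error Bounds)** *Let assumption 1 hold. There are $K,h_0,\Delta_0>0$ such that, if $h\le h_0$, $\Delta\le\Delta_0$, and $\bar A\ge A_0$, then at every node with $W>0$,*

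$$J^h-J\le K\varepsilon\frac FW+K(\varepsilon'+M^{p-q})\Phi, \tag{19}$$

$$J-J^h\le K\big[\varepsilon+h\psi(y)+h\psi(z)\big]\frac FW+K(\varepsilon+\Delta^2+M^{p-q})\Phi. \tag{20}$$

*On each compact subset of $Q$, the error is therefore $O(h^{2/3}+\Delta^2+M^{p-q})$. Under assumption 2 it is $O(h+\Delta^2+M^{p-q})$.*

**Proof.** Each part uses a large number $\kappa\ge3$. The constants $K$ and $c$ do not depend on $\kappa$ until it has been fixed. The bound $h_0$ is chosen after $\kappa$, so that $\kappa\varepsilon\le\frac12$.

**(i) The bound (19).** Let $V(x)=J(\tilde x)$, where $\tilde x=(\tilde W,y,z)$ and $\tilde W=W+\kappa\varepsilon$. Lemma 3 gives $SV\le V$, since $J$ does not increase along $\gamma$.

At an interior node put $P=J_W(\tilde x)$. By corollary 1 and $G/\Gamma\asymp\tilde W^2$,

$$\sup_\pi\big\{\tfrac12\sigma^2\pi^2D^2V+(\mu-r)\pi P\big\}\le G\,\Gamma/\bar\Gamma\le G+K(\varepsilon P+\varepsilon'J),$$

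where $G$, $\Gamma$, $\bar\Gamma$, and $J$ are evaluated at $\tilde x$. Now (17) and the definition of $G$ give

$$\mathcal E^AV\le(K-r\kappa)\varepsilon P+K\varepsilon'\Phi+(e^{\delta\tau}-1)u .$$

By (6), (9), and (15), the last term is at most $K\tau J(x)\le KhJ_W(x)$. Since $W^{-\nu}F$ is nondecreasing and $W\ge h$,

$$hJ_W(x)\le\nu^{-1}h\,(\tilde W/W)^{1-\nu}P\le\nu^{-1}(1+\kappa)^{1-\nu}\varepsilon P .$$

For large $\kappa$ we therefore have $\mathcal E^AV\le K\varepsilon'\Phi$.

By (18), $V+K(\varepsilon'+M^{p-q})\Phi$ is a supersolution for large $K$. It dominates $J^h$ at $W=0$ and, by (16), at the artificial nodes. Lemma 2 and the bound $V\le J+\kappa\varepsilon F/W$ prove (19).

**(ii) The bound (20).** We withhold part of the investor's wealth. Put

$$a=1-\kappa h,\qquad b=\kappa^3\varepsilon+\kappa h[\psi(y)+\psi(z)],\qquad w=w(x)=aW-b,\qquad w_0=\kappa^2\varepsilon .$$

The slope of $F$ is unbounded near zero wealth, so we replace $F$ there by a chord:

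$$\hat F(w,y,z)=\begin{cases}0,&w\le0,\\ (w/w_0)F(w_0,y,z),&0\le w\le w_0,\\ F(w,y,z),&w\ge w_0.\end{cases}$$

The function $\Psi+\hat F$ is nondecreasing in $(w,y,z)$, because in the middle range it is a convex combination of $\Psi$ and $J(w_0,\cdot,\cdot)$. Define

$$V(x)=\Psi(y,z)+\hat F(w(x),y,z).$$

Then $\Psi\le V\le J$. We claim that, for large $\kappa$ and small $\Delta_0$, at each interior or face node

$$SV\ge V,\quad\text{or the node is interior and }\mathcal E^AV\ge-K(\varepsilon'+\Delta^2)\Phi\text{ for some }A\in\mathcal A. \tag{21}$$

We first record how $w$ moves. For $s\ge0$,

$$\frac h{s+2h}-h\le\psi(s)-\psi(s+h)=\int_{s+h}^{s+2h}\frac{dv}{v(1+v)}\le\frac h{s+h}.$$

A consumption step changes $w$ by $\zeta_W+\eta$, where

$$\eta=\kappa h\big[-\zeta_W+\psi(y)-\psi(y+\zeta_y)+\psi(z)-\psi(z+h)\big].$$

Apply the lower bound on the increments of $\psi$ to the smaller of $y$ and $z$. The term $-E\zeta_W=h/\beta$ offsets the negative part of that bound, and we obtain

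$$0\le\eta\le3\kappa h,\qquad E\eta\ge\frac\lambda\beta\,\frac{\kappa h^2}{m+2h}. \tag{22}$$

A step from $y$ to $y-h$ lowers $w$ by an amount $\eta_y$ with

$$0\le\eta_y\le\kappa h^2/y\le\kappa h, \tag{23}$$

and likewise for $z$. We now prove (21) in five cases.

*Case 1: $w\le0$.* Here $V=\Psi\le S\Psi\le SV$.

*Case 2: $w>0$ and $m=0$.* Let $\bar w=\max(w,w_0)$ and $P=F(\bar w,y,z)/\bar w$. By (11), the slopes of $\hat F(\cdot,y,z)$ are at most $2P$ on $(w-h,w)$ and at least $\nu P/2$ on $(w,w+3\kappa h)$. Monotonicity and (22) give

$$SV-V\ge E\hat F(w-h+\eta,y,z)-\hat F(w,y,z)\ge P\big(\tfrac\nu2E\eta-3h\big)\ge Ph\Big(\frac{\nu\lambda\kappa}{4\beta}-3\Big).$$

This is nonnegative for large $\kappa$.

*Case 3: $0<w\le2w_0$ and $m\ge h$.* We take $A=0$. Let $P=F(w_0,y,z)/w_0$. The slopes of $\hat F(\cdot,y,z)$ are at most $P$ everywhere and at least $\nu P/3$ on $(0,3w_0)$. Since $aW\ge b$,

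$$rWD^+V\ge\tfrac13r\nu\kappa^3\varepsilon P .$$

We have $\hat F(w,y,z)\le2w_0P$. By (10),

$$h(\Psi_y+\Psi_z)\le KF(h,y,z)\le Kw_0P. \tag{24}$$

By (9), $\hat F(\cdot,y-h,z)\ge(1-Rh/y)\hat F(\cdot,y,z)$; this is trivial when $y=h$. Combining it with (23) and with (5) for $\Psi$ gives

$$V(W,y-h,z)-V(x)\ge-h\Psi_y-\frac{Kh}y\,(h\Psi_y+w_0P).$$

The same holds in $z$. By (24),

$$-\lambda yD_y^-V-\beta zD_z^-V\ge-\mathcal D\Psi-Kw_0P .$$

Condition (3) for $\Psi$, with $v'=0$, and (15) give $\tau\Psi\le Kh(\Psi_y+\Psi_z)$. Hence $\delta_\tau V\le\delta\Psi+Kw_0P$. Adding these estimates and using (6), we find for large $\kappa$

$$\mathcal E^0V\ge\big(\tfrac13r\nu\kappa^3-K\kappa^2\big)\varepsilon P\ge0 .$$

In the two remaining cases, $w>2w_0$ and $m\ge h$. Then $V=J(w(\cdot),\cdot,\cdot)$ at the node and at all its neighbors. We evaluate $J$, its derivatives, $G$, $\Gamma$, and $\pi^*$ at $\tilde x=(w,y,z)$, and put $P=J_W(\tilde x)$. Let $\mathcal I$ be the segment joining $(w\pm h,y,z)$.

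*Case 4: $\mathcal I$ is not contained in $N$.* At some point of $\mathcal I$ we have $\gamma\cdot\nabla J=0$. By theorem 1(ii), wealth is at least $cm$ throughout $\mathcal I$. By (8), $\gamma\cdot\nabla J$ has Lipschitz constant at most $KP/m$ on $\mathcal I$. Therefore $\gamma\cdot\nabla J(\tilde x)\ge-KhP/m$.

Apply (7) to the increment $(\zeta_W+\eta,\zeta_y,h)$, and use $(\zeta_W+\eta)^2\le2h^2+6\kappa h\eta$. This gives

$$\begin{aligned}SV-V&\ge\frac h\beta\,\gamma\cdot\nabla J+P\,E\eta-KP\Big(\frac{h^2+\kappa hE\eta}w+\frac{h^2}m\Big)\\ &\ge P\Big[\Big(1-\frac K\kappa\Big)E\eta-\frac{Kh^2}m\Big].\end{aligned}$$

By (22), $E\eta\ge c\kappa h^2/m$. Hence $SV\ge V$ for large $\kappa$.

*Case 5: $\mathcal I\subset N$.* Take the largest $A\in\mathcal A$ for which $\hat\pi\equiv aAW\le\pi^*$. Since $aW=w+b$ and $\pi^*\le A_0w\le\bar AaW$,

$$0\le\pi^*-\hat\pi\le\min\{A_0w,\ \Delta(w+b)\}.$$

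Considering $b\le w$ and $b>w$ separately, we get

$$\Gamma(\pi^*-\hat\pi)^2\le KP(\Delta^2w+\Delta b). \tag{25}$$

The terms of $L^AV$ that involve differences in $W$ equal

$$\tfrac12\sigma^2\hat\pi^2D^2J+\big(r(w+b)+\mu\hat\pi\big)D^+J-r\hat\pi D^-J,$$

where the quotients of $J$ are now taken at $\tilde x$ with step $ah$. By (7), $|D^\pm J-P|\le KhP/w$, which is at most $P/2$ for large $\kappa$. Corollary 1, (12), and (25) show that these terms are at least

$$G+rwP+\tfrac12rbP-K(\varepsilon P+\varepsilon'J)-KP(\Delta^2w+\Delta b).$$

By (7) and (23),

$$-\lambda yD_y^-V=\frac{\lambda y}h\big[J(w-\eta_y,y-h,z)-J\big]\ge-\lambda yJ_y-K\kappa hP,$$

and likewise in $z$. By (9) and (15), $(\delta_\tau-\delta)J\le K\tau|\tilde x|P\le KhP$.

Add these estimates. Since $G+rwP-\mathcal DJ-\delta J+u=0$ and $wP\le J\le K\Phi(x)$, we obtain

$$\mathcal E^AV\ge P\big[(\tfrac r2-K\Delta)b-K\kappa\varepsilon\big]-K(\varepsilon'+\Delta^2)\Phi .$$

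As $b\ge\kappa^3\varepsilon$, the bracket is nonnegative for small $\Delta_0$ and large $\kappa$. This proves (21), and we fix $\kappa$.

By (18) and (21), $V-K(\varepsilon'+\Delta^2+M^{p-q})\Phi$ is a subsolution for large $K$. It is at most $\Psi$ when $W=0$. It is nonpositive at the artificial nodes, where $V\le KM^p$ and $\Phi\ge cM^q$. By lemma 2 it is at most $J^h$.

It remains to compare $V$ with $J$. Note that $W-w=\kappa hW+b\ge w_0$. If $W-w\ge W/3$, then $J-V\le F\le3(W-w)F/W$. Otherwise $w>2W/3>2w_0$, and concavity gives the same bound. Since $hF\le K\varepsilon\Phi$, (20) follows. ∎

The portfolio bound $\bar A$ need not tend to infinity. The estimates are uniform over all $\bar A\ge A_0$.

### 5.3 The Exact Order

**Theorem 3 (Exact Order)** *Let assumptions 1 and 2 hold. Let $h\downarrow0$ with $\bar A\ge A_0$, $\Delta\le\Delta_0$, and $M^{p-q}=o(h)$. For every compact $\mathcal K\subset Q$ and all sufficiently small $h$,*

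$$J-J^h\ge\tfrac19c_0\,h\,J_W\quad\text{at every node in }\mathcal K .$$

*If also $\Delta^2=O(h)$, then $(J-J^h)/h$ lies between two positive constants, independent of $h$, at these nodes.*

**Proof.** The last assertion follows from the first and theorem 2. For the first, we construct a supersolution that lies below $J$ on $\mathcal K$.

*The comparison function.* Fix $n\ge2/(c_1\lambda)$ and put

$$\varphi=\log\ell+\log\frac\ell W+n\log\frac{4\lambda\ell}y+n\log\frac{4\beta\ell}z .$$

Each term is nonnegative, and the sublevel sets of $\varphi$ are compact in $Q$. The functions $x_i\varphi_i$ and $W^2\varphi_{WW}$ are bounded. Also,

$$\gamma\cdot\nabla\varphi=-\frac{n+1}\ell+\frac1W-\frac{n\lambda}y-\frac{n\beta}z\le-\frac1\ell\qquad\text{if }W\ge\tfrac12c_1m. \tag{26}$$

Let $\chi=\alpha\varphi-c_0/4$. Here $\alpha>0$ is independent of $h$ and so small that $\chi\le-c_0/8$ on $\mathcal K$. One more smallness condition on $\alpha$ appears below.

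By (19) with $\varepsilon'=0$ and by (9), there is a constant $K_1$ such that $J^h\le J+K_1hJ_W+o(h)$ locally uniformly in $Q$. Let $\mathcal O$ be the set of nodes in the compact set $\{\chi\le K_1+1\}$. For small $h$ these nodes are interior. All $O$ and $o$ terms below are uniform near this compact set, and uniform in $A$ and $\bar A$.

Let a tilde denote convolution in $W$ with a smooth even probability density, rescaled to have support in $[-d,d]$, where $d=h^{2/3}$. Since $J_W$ and $\Gamma$ are locally Lipschitz,

$$\tilde J-J=O(d^2),\qquad \widetilde{WJ_W}-W\tilde J_W=O(d^2),\qquad \tilde\Gamma_{WW}=O(1/d). \tag{27}$$

Both $d^2$ and $h^2/d$ are $o(h)$. Define

$$V(x)=\tilde J(W+h\chi(x),y,z)=J+h\chi J_W+o(h).$$

For small $h$ we have $V\ge J^h$ on $\partial\mathcal O$, and $V\le J-\frac19c_0hJ_W$ on $\mathcal K$. By lemma 2, it suffices to show that $V$ is a supersolution on $\mathcal O$.

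Fix $x_0\in\mathcal O$ and put

$$\chi_0=\chi(x_0),\qquad U(x)=\tilde J(W+h\chi_0,y,z),\qquad H=(\chi-\chi_0)U_W .$$

The function $U$ is concave. By concavity, $V\le U+hH$, with equality at $x_0$. Hence, at $x_0$,

$$SV-V\le SU-U+hSH,\qquad \mathcal E^AV\le\mathcal E^AU+hL^AH .$$

*The consumption step.* Lemma 3 and Taylor's formula for $\chi$ give

$$SV-V\le\frac h\beta\,\gamma\cdot\nabla U+\frac{h^2}\beta\big(\alpha J_W\,\gamma\cdot\nabla\varphi+o(1)\big).$$

The first term is nonpositive. If $W\ge c_1m/2$, the second is negative for small $h$ by (26). If $W<c_1m/2$, theorem 1(ii) gives $\gamma\cdot\nabla U\le-\frac12J_W+o(1)$, and the first term dominates. In both cases $SV\le V$.

*The step without consumption.* We have $H(x_0)=0$. The difference quotients of $\chi$ in $W$ are at most $K\alpha/W$ in absolute value, and those of $U_W$ are at most $KJ_W/W$ by (8). The product rule for differences gives $W^2|D^2H|\le K\alpha J_W+o(1)$. The first order quotients of $H$ equal $\alpha\varphi_iJ_W+o(1)$. Therefore

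$$|L^AH|\le(1+A^2)\big(K\alpha J_W+o(1)\big),$$

with $K$ independent of $\alpha$.

In the next two displays, functions with a tilde are evaluated at $(W+h\chi_0,y,z)$. From $\tilde J_{WW}\le-\tilde\Gamma$ and (27),

$$D^2U\le-\tilde\Gamma+O(h^2/d),\qquad D^+U\le U_W-\tfrac12h\Gamma+o(h).$$

Also $\tau=O(h^2)$, since $\bar A\ge1$. Inserting these bounds and (27) in (17), we get

$$\begin{aligned}\mathcal E^AV\le{}&\big[-\tfrac12\sigma^2\pi^2\tilde\Gamma+(\mu-r)\pi\tilde J_W-\tilde G\big]-rh\big(\chi_0J_W+\tfrac12W\Gamma\big)\\&+h(1+A^2)\big(K\alpha J_W+o(1)\big).\end{aligned}$$

By (12), the square bracket is an average of $-\frac12\sigma^2\Gamma(\pi-\pi^*)^2$ over nearby points, with $\pi=AW$ held fixed.

If $A\ge4A_0$, the bracket is at most $-cA^2WJ_W$. It then dominates the remaining terms, which are $O(h)A^2$. If $A\le4A_0$, discard the bracket and use $\chi_0\ge-c_0/4$ and $W\Gamma\ge c_0J_W$. This gives

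$$\mathcal E^AV\le hJ_W\big(-\tfrac14rc_0+K\alpha+o(1)\big),$$

which is negative if $\alpha$, and then $h$, is small enough. ∎

### 5.4 Approximation of the Policies

The formula for $\pi^*$ involves only first derivatives, so it can be evaluated from $J^h$. Let $g=(g_W,g_y,g_z)$ be the forward difference quotients of $J^h$ with the wider step $h\lceil\sqrt\varepsilon/h\rceil$. Define

$$A^h=\frac{2(\delta J^h-u-rWg_W+\lambda yg_y+\beta zg_z)}{(\mu-r)Wg_W},\qquad N^h=\{\gamma\cdot g<-\varepsilon^{1/3}\}.$$

**Corollary 2** *Under the hypotheses of theorem 2, suppose that $\Delta^2+M^{p-q}=O(\varepsilon)$, and let $\mathcal K\subset Q$ be compact. Uniformly over the nodes in $\mathcal K$,*

$$|g-\nabla J|+|A^h-\pi^*/W|=O(\sqrt\varepsilon).$$

*For small $h$, every node of $N^h\cap\mathcal K$ lies in $N$, and every node of $\mathcal K$ with $\gamma\cdot\nabla J\le-2\varepsilon^{1/3}$ lies in $N^h$.*

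**Proof.** Near $\mathcal K$, theorem 2 gives $|J^h-J|=O(\varepsilon)$, and $\nabla J$ is Lipschitz. Hence $|g-\nabla J|=O(\sqrt\varepsilon)$. The other claims follow because $WJ_W$ is bounded away from zero on $\mathcal K$ and $\sqrt\varepsilon=o(\varepsilon^{1/3})$. ∎

## 6 Concluding Remarks

Under assumptions 1 and 2, and with the grids of theorem 3, the HHZ scheme has a downward bias of exact order $h$ on compact sets of interior states. The proof identifies one source of this bias. The chain pays interest in random amounts, and this added risk is costly to an investor whose relative risk aversion is at least $c_0$.

Several questions remain open. Assumption 2 enters only through the second estimate in theorem 1(iii), and we do not know whether the order $2/3$ obtained without it can be raised to one. Our comparison functions need $r>0$. Corollary 2 concerns policies reconstructed from $J^h$, and gives no rate for the maximizers in (14) themselves. We have neither used nor proved the existence of an optimal policy for (1).
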